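# The optimal rate for approximating fixed points of k-strictly pseudo-contractive self-mappings of bounded convex sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns $k$-strictly pseudo-contractive self-mappings $T$ of a closed convex set of diameter $D$ in a real Hilbert space. We prove that the smallest residual $\|x-Tx\|$ which $N$ evaluations of $T$ can guarantee, uniformly in the set and the dimension, is up to absolute constants
$$D\min\Big\{1,\ \frac1{\sqrt N}\ln\Big(1+\frac1{(1-k)\sqrt N}\Big)\Big\}.$$
The lower bound holds on a ball of an infinite-dimensional space, for all deterministic and randomized methods. When $k$ and $N$ are known, it is attained by a restarted form of the anchored update used by Enyi and Iyiola. At a fixed small accuracy, the factor $1/(1-k)$ paid by the usual reduction to a nonexpansive mapping can therefore be lowered to $\ln^2\frac1{1-k}$ as $k\to1$, and no further. We deduce matching dimension-free bounds for Lipschitz pseudo-contractive self-mappings and for inverse-strongly monotone equations with independent unbiased noise of bounded variance.

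**Keywords:** Fixed point; $k$-strictly pseudo-contractive mapping; Equilibrium problem; Halpern iteration; Oracle complexity; Lower bound.

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Definition 1.1** *For $0\le k<1$, a mapping $T:C\to H$ is $k$-strictly pseudo-contractive when*
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C. \tag{1}$$
*The case $k=0$ gives the nonexpansive mappings. If (1) holds with $k=1$, then $T$ is pseudo-contractive.*

**Definition 1.2** *For $c>0$, a mapping $B:C\to H$ is $c$-inverse-strongly monotone when $\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$ on $C$. It is monotone when this holds with $c=0$.*

Browder and Petryshyn [3] observed that the average $S=\alpha I+(1-\alpha)T$ of a $k$-strictly pseudo-contractive mapping is nonexpansive for $\alpha\in[k,1)$. Many convergence theorems rest on this reduction; see [20]. Enyi and Iyiola [9] use it for a self-mapping $T:C\to C$, in a scheme whose last line is
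$$x_{n+1}=(1-\beta_n)x_n+\beta_nSq_n-\alpha_n(x_n-u). \tag{2}$$
There $q_n$ is obtained from $x_n$ by resolvents of equilibrium problems and an extragradient step. We ask how far the fixed point part of this scheme, in which $q_n=x_n$, can be improved. Their convergence theorem is not used below.

The reduction has a price even for a constant mapping $T\equiv p$. If $q_n=x_n$, $x_1=u$, $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$, then (2) gives $\|x_{N+1}-p\|\ge k^N\|u-p\|$. For $k$ near $1$, it takes at least of order $1/(1-k)$ steps just to halve the error.

The best general rate obtained through $S$ is that of Halpern's iteration [12]. By the estimates of Sabach and Shtern [19] and Lieder [16], it gives a residual of order $D/((1-k)N)$. Park and Ryu [18] proved this rate optimal for deterministic methods when $k=0$. Rescaling their examples gives the same conclusion for strict pseudo-contractions of the whole space, with $D$ the initial distance to a fixed point. The rescaled mappings, however, need not leave invariant any convex set of comparable diameter. They do not settle the question for self-mappings.

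**Definition 1.3** *A method with $N\ge1$ evaluations generates points $x_t=\Psi_t(\omega,Tx_1,\dots,Tx_{t-1})$ for $t=1,\dots,N+1$, and returns $x_{N+1}$. Here $\omega$ is a random seed and the $\Psi_t$ are measurable. They may depend on $C$, $k$ and $N$, but not on $T$.*

We write
$$\Lambda=\frac1{1-k},\qquad \varphi(N,\Lambda)=\min\Big\{1,\ \frac1{\sqrt N}\ln\Big(1+\frac\Lambda{\sqrt N}\Big)\Big\}.$$
Theorem 3.1 shows that, on the unit ball of an infinite-dimensional space, no method can guarantee a residual below $\varphi(N,\Lambda)/250$. Theorem 3.2 attains $52D\varphi(N,\Lambda)$ on every $C$ of diameter at most $D$. Thus Halpern's rate is optimal for self-mappings when $N\ge\Lambda^2$. For $N$ much smaller than $\Lambda^2$, the true dependence on $\Lambda$ is logarithmic.

The closest earlier work on this logarithm comes from stochastic optimization. Allen-Zhu [1] introduced recursive regularization, which moves the anchor while doubling the regularization. Davis and Drusvyatskiy [7] adapted it to nonsmooth convex functions, and Chen and Luo [6] to minimax problems. For smooth convex functions with gradient noise of variance $\sigma^2$, Foster et al. [11] bounded the noise term in the cost of an $\varepsilon$-small gradient by $\sigma^2\varepsilon^{-2}$ times the cube of a logarithm. Their lower bound has the first power. Lee and Kim [15] still record the gap between the powers one and three for stochastic monotone inclusions.

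Our upper bound uses recursive regularization, together with the observation that the errors of successive stages add in squares. The main contribution is the matching lower bound, which to our knowledge is new. Hiding coordinates behind a chain is a standard device [5, 17]. Our chain is built from the equilibria of a duel, a type of game of timing [13]. As long as a coordinate remains hidden, each value of the resulting operator has either a large Euclidean norm or a coordinate sum at least of order $\ln(1+\Lambda/\sqrt N)$. The Cauchy–Schwarz inequality then gives the bound.

## 2 Preliminaries

The function $\varphi$ is nonincreasing in $N$ and nondecreasing in $\Lambda$. Concavity of the logarithm gives
$$\varphi(cN,\Lambda)\ge\varphi(N,\Lambda)/c,\qquad \varphi(N,\Lambda/c)\ge\varphi(N,\Lambda)/c\qquad(c\ge1). \tag{3}$$
All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

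**Lemma 2.1** [3] *The following are equivalent: $T$ is $k$-strictly pseudo-contractive; $I-T$ is $\frac{1-k}2$-inverse-strongly monotone; $kI+(1-k)T$ is nonexpansive. Such a mapping is $\frac{1+k}{1-k}$-Lipschitz. It has a fixed point if $C$ is bounded and $T(C)\subset C$. A mapping $T$ is pseudo-contractive if and only if $I-T$ is monotone.*

**Lemma 2.2** [10] *Let $Y$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:Y\times Y\to\mathbb R$ be continuous in its first variable, affine in its second, and zero on the diagonal. Then some $y\in Y$ satisfies $\Phi(y,y')\le0$ for all $y'\in Y$.*

We need Halpern's rate relative to an approximate fixed point. The potential in the following proof is known; see [8, 18].

**Lemma 2.3** *Let $S:C\to C$ be nonexpansive, $x_0\in C$, and $x_n=\frac1{n+1}x_0+\frac n{n+1}Sx_{n-1}$. For every $z\in C$ and $n\ge1$,*
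$$\|x_n-Sx_n\|\le\|z-Sz\|+\frac2n\|x_0-z\|.$$

**Proof.** Put $r_n=x_n-Sx_n$, $r=z-Sz$ and $d=\|x_0-z\|$. We have
$$x_n-x_{n-1}=\tfrac1n(x_0-x_n)-r_{n-1}=\tfrac1{n+1}(x_0-x_{n-1})-\tfrac n{n+1}r_{n-1}.$$
In the inequality $2\langle r_n-r_{n-1},x_n-x_{n-1}\rangle\ge\|r_n-r_{n-1}\|^2$, pair $r_n$ with the first expression and $r_{n-1}$ with the second. After multiplication by $n(n+1)$, this says that
$$V_n=n(n+1)\|r_n\|^2+2(n+1)\langle r_n,x_n-x_0\rangle$$
satisfies $V_n\le V_{n-1}$. Hence $V_n\le V_0=0$. Induction gives $\|x_n-z\|\le d+\frac n2\|r\|$. By monotonicity of $I-S$,
$$\tfrac n2\|r_n\|^2\le\langle r_n,x_0-z\rangle+\langle r,z-x_n\rangle\le d(\|r_n\|+\|r\|)+\tfrac n2\|r\|^2,$$
which implies the claim. ∎

The next lemma is a version of Bruck's iteration for resolvents [4], arranged so that the iterates stay in $C$.

**Lemma 2.4** *Let $\operatorname{diam}C\le D$, let $T:C\to C$ be Lipschitz and pseudo-contractive, and put $B=I-T$. For $u\in C$ and $\gamma>0$ there is a unique $z\in C$ with $z+\gamma Bz=u$. Set $y_0=u$ and*
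$$y_i=(1-\beta_i)y_{i-1}+\beta_iTy_{i-1}-\alpha_i(y_{i-1}-u),\qquad \alpha_i=\frac1{i+\gamma},\quad\beta_i=\frac\gamma{i+\gamma}. \tag{4}$$
*Then $y_n\in C$ and $\|y_n-z\|^2\le5\gamma^2D^2/n$ for all $n\ge1$.*

**Proof.** The mapping $Ax=x-u+\gamma Bx$ is Lipschitz and strongly monotone. So exactly one $z\in C$ satisfies $\langle Az,y-z\rangle\ge0$ for all $y\in C$. Choosing $y=(u+\gamma Tz)/(1+\gamma)=z-Az/(1+\gamma)$ gives $Az=0$.

Each $y_i$ is a convex combination of $y_{i-1}$, $Ty_{i-1}$ and $u$, and
$$(i+\gamma)(y_i-z)=(i-1+\gamma)(y_{i-1}-z)-\gamma(By_{i-1}-Bz).$$
Take squared norms and use monotonicity and the bound $\|Bx\|\le D$ on $C$. Summation gives $(n+\gamma)^2\|y_n-z\|^2\le\gamma^2D^2+4n\gamma^2D^2$. ∎

**Lemma 2.5** *Let $B$ be monotone, let $z,z'$ lie in its domain, and let $u'=z'+\gamma'Bz'$ with $\gamma'>0$. Then*
$$\|Bz'\|^2\le\|Bz\|^2+\|u'-z\|^2/\gamma'^2.$$

**Proof.** Put $b=Bz'-Bz$ and $r=(u'-z)/\gamma'$. Since $z'-z=\gamma'(r-Bz')$, monotonicity gives $\langle b,Bz'\rangle\le\langle b,r\rangle$. Therefore
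$$\|Bz'\|^2-\|Bz\|^2=2\langle b,Bz'\rangle-\|b\|^2\le2\langle b,r\rangle-\|b\|^2\le\|r\|^2.\qquad∎$$

## 3 Main Results

Let $P$ be the metric projection of $H$ onto $\{x:\|x\|\le\frac12\}$.

**Theorem 3.1** *Let $H$ be infinite-dimensional, $0\le k<1$ and $N\ge1$. For every method with $N$ evaluations there is a $k$-strictly pseudo-contractive mapping $T:H\to H$, with $\|Tx-Px\|\le\frac12$ for all $x$, such that*
$$\|x_{N+1}-Tx_{N+1}\|\ge\frac1{250}\,\varphi(N,\Lambda)$$
*with probability at least $9/10$. In particular, $T$ maps the closed unit ball into itself. The points $x_t$ may lie anywhere in $H$.*

**Proof.** The argument has seven steps. The first four construct operators on $\mathbb R^t$, which we identify with the real sequences vanishing after index $t$. Let $\mathbf e_j$ be the unit vectors, and write
$$(Ma)_j=a_1+\dots+a_j,\qquad m(a)=\sum_ja_j.$$
For finitely supported $a$,
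$$\langle Ma,a\rangle=\tfrac12m(a)^2+\tfrac12\|a\|^2. \tag{5}$$

**Step 1: An antisymmetric payoff.**

For nonnegative sequences $a,b$, put $w_0(a)=1$, $w_j(a)=e^{-(Ma)_j}$ and
$$\Delta_n(a,b)=\sum_{j=1}^nw_{j-1}(a)w_{j-1}(b)\big(e^{-b_j}-e^{-a_j}\big),\qquad\Delta_0=0.$$
This is the advantage of the first player in a duel of $n$ rounds, where the players miss in round $j$ with probabilities $e^{-a_j}$ and $e^{-b_j}$.

The function $\Delta_n$ is antisymmetric and depends only on the first $n$ coordinates. Since $|e^{-b_j}-e^{-a_j}|\le1-e^{-a_j-b_j}$, telescoping gives $|\Delta_n|\le1$. For $n\ge1$,
$$\Delta_n(a,b)=w_1(b)-\sum_{j=1}^{n-1}\big(w_{j-1}(b)-w_{j+1}(b)\big)w_j(a)-w_{n-1}(b)w_n(a).$$
Each $w_j$ is convex, and $w_j(b)$ is nonincreasing in $j$. Hence $\Delta_n(a,b)$ is concave in $a$.

A *plan* is a pair $p=(v,i)$, where $i\ge1$ is an integer, $v\in\mathbb R^{i-1}$, $v\ge0$ and $\|v\|\le1$. Let $X_t$ be the compact set of plans with $i\le t$. For $p=(v,i)$ and $p'=(v',i')$, define
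$$g(p)=v+2\mathbf e_i,\qquad W(p',p)=\Delta_{\min\{i,i'\}-1}(v',v).$$
Then $W$ is continuous and antisymmetric, and $|W|\le1$. We claim that
$$\Delta_{i-1}\big(g(p'),v\big)\ge W(p',p)+\tfrac16e^{-m(v)-m(v')}\,\mathbf 1_{\{i'<i\}}. \tag{6}$$

If $i'\ge i$, then $g(p')$ and $v'$ agree up to index $i-1$, so equality holds. Let $i'<i$, and put $c=w_{i'-1}(v')w_{i'-1}(v)\ge e^{-m(v)-m(v')}$. In the sum on the left of (6):

- the terms with $j<i'$ add up to $W(p',p)$;
- the term with $j=i'$ equals $c(e^{-v_{i'}}-e^{-2})$;
- the terms with $j>i'$ add up to $e^{-2}w_{i'-1}(v')\big(w_{i-1}(v)-w_{i'}(v)\big)\ge-ce^{-2}e^{-v_{i'}}$.

As $v_{i'}\le1$, the last two contributions total at least $c(e^{-1}-e^{-2}-e^{-3})>c/6$. This proves (6).

**Step 2: An equilibrium problem defines an inverse-strongly monotone operator.**

Fix $\eta,\mu>0$. Extend $g$ and $W$ to probability measures on $X_t$ by integration. Given $\xi\in\mathbb R^t$, call such a measure $\pi$ a *$t$-equilibrium for $\xi$* if
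$$\big\langle g(p')-g(\pi),\ \xi-\mu Mg(\pi)\big\rangle+\eta W(p',\pi)\le0\qquad\forall p'\in X_t. \tag{7}$$
Replace $p'$ by a probability measure $\pi'$. The left side is then weak\* continuous in $\pi$, affine in $\pi'$, and zero for $\pi'=\pi$. By Lemma 2.2, a $t$-equilibrium exists.

Let $\pi,\pi'$ be $t$-equilibria for $\xi,\xi'$, and write $g=g(\pi)$, $g'=g(\pi')$. Integrate the inequality for each measure against the other, and add. The terms containing $W$ cancel, so (5) gives
$$\langle g-g',\xi-\xi'\rangle\ge\mu\langle M(g-g'),g-g'\rangle\ge\tfrac\mu2\|g-g'\|^2. \tag{8}$$
Thus $\Gamma_t\xi:=g(\pi)$ does not depend on the choice of $\pi$, and $\Gamma_t:\mathbb R^t\to\mathbb R^t$ is $\frac\mu2$-inverse-strongly monotone. Every value $g$ of $\Gamma_t$ satisfies
$$g\ge0,\qquad m(g)\ge2,\qquad \frac{m(g)}{\sqrt t}\le\|g\|\le\sqrt5. \tag{9}$$

**Step 3: The chain property.**

*Let $t<d$ and $\xi\in\mathbb R^d$, with $\xi_j\le\xi_t\le0$ for $t<j\le d$. Then each $t$-equilibrium $\pi$ for $(\xi_1,\dots,\xi_t)$ is a $d$-equilibrium for $\xi$. In particular, $\Gamma_d\xi=\Gamma_t(\xi_1,\dots,\xi_t)$.*

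Put $\zeta=\xi-\mu Mg(\pi)$. For $t\le j\le d$ we have $\zeta_j=\xi_j-\mu\,m(g(\pi))$, and hence $\zeta_j\le\zeta_t\le0$.

Take $p'=(v',i')$ with $t<i'\le d$, and let $\tilde p=((v'_1,\dots,v'_{t-1}),t)\in X_t$. For every $p=(v,i)\in X_t$, both $W(p',p)$ and $W(\tilde p,p)$ equal $\Delta_{i-1}(v',v)$. Moreover,
$$\langle g(p')-g(\tilde p),\zeta\rangle=\sum_{j=t}^{i'-1}v'_j\zeta_j+2(\zeta_{i'}-\zeta_t)\le0.$$
So (7) for $p'$ follows from (7) for $\tilde p$.

**Step 4: The values are large when the last coordinate is close to zero.**

*If $-\mu\le\xi_t\le0$ and $g=\Gamma_t\xi$, then*
$$\langle g,\xi\rangle\ge-\eta-4\mu,\qquad \|g\|\ge\min\Big\{1,\ \frac1{3\sqrt t}\ln\Big(1+\frac\eta\mu\Big)\Big\}. \tag{10}$$

Let $\pi$ be a $t$-equilibrium for $\xi$, and write $m=m(g)$. Testing (7) with the plan $(0,t)$ and using (5), we obtain
$$\langle g,\xi\rangle\ge2\xi_t-2\mu m+\tfrac\mu2m^2-\eta\ge-4\mu-\eta.$$

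For the second inequality we may assume $\|g\|\le1$. Then $\hat p=(g,t+1)$ is itself a plan. Let $p=(v,i)$ and $p'=(v',i')$ be independent with law $\pi$, and put $s=\mathbb E\,m(v)=m-2\ge0$. Since $\Pr(i=j)\le g_j/2$ for each $j$,
$$q:=\Pr(i\ne i')\ge1-\|g\|^2/4\ge3/4.$$
Use concavity of $\Delta_{i-1}(\cdot,v)$, then (6), the identity $\mathbb E\,W(p',p)=0$ and symmetry. This gives
$$W(\hat p,\pi)=\mathbb E\,\Delta_{i-1}(g,v)\ge\mathbb E\,\Delta_{i-1}(g(p'),v)\ge\tfrac1{12}\,\mathbb E\big[e^{-m(v)-m(v')}\mathbf 1_{\{i\ne i'\}}\big].$$
Conditionally on $i\ne i'$, the mean of $m(v)+m(v')$ is at most $2s/q$. By Jensen's inequality,
$$W(\hat p,\pi)\ge\tfrac q{12}e^{-2s/q}\ge\tfrac1{16}e^{-8s/3}. \tag{11}$$

By Step 3, $\pi$ is a $(t+1)$-equilibrium for $(\xi_1,\dots,\xi_t,\xi_t)$. Test it with $\hat p$, noting that $g(\hat p)-g=2\mathbf e_{t+1}$. We get
$$\eta W(\hat p,\pi)\le2(\mu m-\xi_t)\le2\mu(s+3)\le6\mu e^{s/3}.$$
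Together with (11), this yields $\eta/\mu\le96e^{3s}$. As $97<e^6$, it follows that $1+\eta/\mu\le e^{3m}$. Now (9) gives the second inequality of (10).

**Step 5: The strictly pseudo-contractive mappings.**

Set
$$d=N+1,\quad\rho=\frac\Lambda{\sqrt d},\quad\theta=\frac{\min\{1,\rho\}}{32},\quad\eta=\frac1{4\sqrt d},\quad\mu=\frac{2\theta}\Lambda,\quad\delta=\frac\mu{2d+1}.$$
Then $\eta+4\mu\le1/(2\sqrt d)$. For orthonormal vectors $f_1,\dots,f_t\in H$, define
$$\xi_j(x)=\langle x,f_j\rangle-2j\delta,\qquad G_tx=\theta\sum_{j=1}^t\big[\Gamma_t(\xi_1(x),\dots,\xi_t(x))\big]_j\,f_j,\qquad T_t=P-G_t.$$
By (9), $\|G_tx\|\le\sqrt5/32<1/2$. By (8), $G_t$ is inverse-strongly monotone with constant $\mu/(2\theta)=1-k$. The mapping $I-P$ is $1$-inverse-strongly monotone. Since $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$, the sum $I-T_t=(I-P)+G_t$ is $\frac{1-k}2$-inverse-strongly monotone. By Lemma 2.1, $T_t$ is $k$-strictly pseudo-contractive.

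**Step 6: Choice of the directions.**

Fix an orthonormal sequence $(h_n)$ in $H$. We choose nonrandom vectors $f_1,\dots,f_d$ inductively, running the method with its $t$-th query answered by $T_tx_t$.

Once $f_1,\dots,f_{t-1}$ are chosen, the random points $x_1,\dots,x_t$ are defined. By Bessel's inequality, $\max_{l\le t}|\langle x_l,h_n\rangle|\to0$ as $n\to\infty$, for every seed. We can therefore take for $f_t$ an unused $h_n$ with
$$\Pr\Big(\max_{l\le t}|\langle x_l,f_t\rangle|>\delta\Big)\le\frac1{10d}.$$

Put $T=T_d$. With probability at least $9/10$ we have $|\langle x_t,f_j\rangle|\le\delta$ whenever $t\le j\le d$. On this event, for $t<j\le d$,
$$\xi_j(x_t)\le-(2j-1)\delta\le-(2t+1)\delta\le\xi_t(x_t)\le0.$$
Step 3 gives $Tx_t=T_tx_t$ for every $t$. By induction, the run just described coincides with the run of the method on $T$. On the same event, $-\mu\le\xi_d(x_d)\le0$.

**Step 7: The residual of the output.**

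Work on this event, and write $x=x_d$ and $g=\Gamma_d(\xi_1(x),\dots,\xi_d(x))$. By (9) and (10),
$$\langle G_dx,x\rangle\ge\theta\sum_jg_j\xi_j(x)\ge-\frac\theta{2\sqrt d}\ge-\frac14\|G_dx\|.$$
The vector $y=x-Px$ is zero if $\|x\|\le\frac12$, and is a positive multiple of $x$ otherwise. In both cases $\langle G_dx,y\rangle\ge-\frac12\|G_dx\|\|y\|$. Hence
$$\|x-Tx\|^2\ge\|y\|^2-\|y\|\|G_dx\|+\|G_dx\|^2\ge\tfrac34\theta^2\|g\|^2.$$

If $\rho\ge1$, then $\theta=1/32$ and $\eta/\mu=4\rho$, so (10) gives $\theta\|g\|\ge\varphi(d,\Lambda)/96$. If $\rho<1$, then (9) gives $\theta\|g\|\ge\rho/(16\sqrt d)\ge\varphi(d,\Lambda)/16$. Since $d\le2N$, (3) now yields
$$\|x-Tx\|\ge\frac{\sqrt3}{384}\,\varphi(N,\Lambda)\ge\frac1{250}\,\varphi(N,\Lambda).\qquad∎$$

**Theorem 3.2** *Let $\operatorname{diam}C\le D$, $0\le k<1$ and $N\ge1$. There is a deterministic method with $N$ evaluations which, for every $k$-strictly pseudo-contractive $T:C\to C$ and every starting point $u_1\in C$, returns $x\in C$ with*
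$$\|x-Tx\|\le52\,D\,\varphi(N,\Lambda).$$
*It forms only convex combinations, with coefficients depending only on $k$ and $N$.*

**Proof.** Put $B=I-T$, $S=kI+(1-k)T$ and $\rho=\Lambda/\sqrt N$, so that $B=\Lambda(I-S)$. Every point of $C$ has residual at most $D$. It is therefore enough to obtain $\|Bx\|\le52D\ln(1+\rho)/\sqrt N$.

**Step 1: The case $\rho\le1$.**

Run $N$ steps of the iteration of Lemma 2.3, and apply that lemma with $z$ a fixed point. The result is $\|Bx\|\le2D\rho/\sqrt N\le3D\ln(1+\rho)/\sqrt N$.

**Step 2: Restarts when $\rho>1$.**

Let $J=\lceil\log_2\rho\rceil$. Since $9J+18\le36\log_2(1+\rho)\le52\ln(1+\rho)$, it suffices to reach
$$\|Bx\|\le(9J+18)D/\sqrt N. \tag{12}$$
If $N<2J$, the point $u_1$ already satisfies (12). Otherwise put
$$n=\lfloor N/(2J)\rfloor\ge N/(4J),\qquad\gamma_j=2^{1-j}\sqrt n.$$
For $j=1,\dots,J$, run $n$ steps of (4) with $u=u_j$ and $\gamma=\gamma_j$, and call the result $u_{j+1}$.

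Let $z_j\in C$ solve $z_j+\gamma_jBz_j=u_j$. Then $\|Bz_1\|\le D/\sqrt n$, and Lemmas 2.4 and 2.5 give
$$\|u_{j+1}-z_j\|^2\le\frac{5\gamma_j^2D^2}n,\qquad\|Bz_{j+1}\|^2\le\|Bz_j\|^2+\frac{20D^2}n. \tag{13}$$
Consequently
$$\|Bz_J\|\le D\sqrt{20J/n}\le\frac{9JD}{\sqrt N},\qquad\|u_{J+1}-z_J\|\le\frac{2\sqrt5D}\rho.$$

**Step 3: The last stage.**

At least $N/2$ evaluations remain. Spend them on the iteration of Lemma 2.3, started at $u_{J+1}$. Applying that lemma with $z=z_J$ gives
$$\|Bx\|\le\|Bz_J\|+\frac{4\Lambda}N\|u_{J+1}-z_J\|\le\frac{(9J+8\sqrt5)D}{\sqrt N},$$
which implies (12). ∎

## 4 Applications

In this section $H$ is infinite-dimensional and $U$ is its closed unit ball. The upper bounds do not use the assumption on the dimension.

**Corollary 4.1** *Let $0\le k<1$ and $0<\varepsilon<1/250$. Consider methods that achieve $\|x-Tx\|\le\varepsilon$ with probability at least $1/2$ for every $k$-strictly pseudo-contractive $T:U\to U$. The least number of evaluations used by such a method is*
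$$\Theta\Big(\frac1{\varepsilon^2}\ln^2\Big(1+\sqrt{\frac\varepsilon{1-k}}\Big)\Big).$$

**Proof.** Let $0<\varepsilon'<1$ and $s=\varepsilon'\sqrt N$. Then $\varphi(N,\Lambda)\le\varepsilon'$ is equivalent to $s(e^s-1)\ge\Lambda\varepsilon'$. We have
$$(e^{s/2}-1)^2\le s(e^s-1)\le(e^s-1)^2.$$
So $s\ge\ln(1+\sqrt{\Lambda\varepsilon'})$ is necessary, and $s\ge2\ln(1+\sqrt{\Lambda\varepsilon'})$ is sufficient. Apply Theorem 3.1 with $\varepsilon'=250\varepsilon$ and Theorem 3.2 with $\varepsilon'=\varepsilon/104$. ∎

The lower bound persists for the full problem of [9].

**Corollary 4.2** *Let $0\le k<1$ and $N\ge1$. Consider the problem of finding a common point of the fixed point set of a $k$-strictly pseudo-contractive $T:U\to U$, the solution set of the variational inequality on $U$ for a strongly monotone Lipschitz mapping $A$, and the solution sets of finitely many monotone equilibrium problems. Suppose a method uses $N$ evaluations of $T$ and $A$ in total, and any number of projections and equilibrium resolvents. Then, on some instance with a common solution, its output satisfies $\|x-Tx\|\ge\varphi(N,\Lambda)/500$ with probability at least $9/10$. The constants of $A$ in this instance depend on $N$ and $k$.*

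**Proof.** Take all bifunctions equal to zero, so that their resolvents are the projection onto $U$. Put $\nu=\varphi(N,\Lambda)/500$. For a $k$-strictly pseudo-contractive $T_0:H\to U$, set
$$T=(1-\nu)T_0,\qquad A=I-T=\nu I+(1-\nu)(I-T_0).$$
Then $A$ is $\nu$-strongly monotone. As a convex combination of $\frac{1-k}2$-inverse-strongly monotone mappings, it has that property too. So $A$ is Lipschitz, $T$ is a $k$-strictly pseudo-contractive self-mapping of $U$, and the fixed point of $T$ is a common solution.

Each evaluation of $T$ or $A$ costs one evaluation of $T_0$, and $\|x-Tx\|\ge\|x-T_0x\|-\nu$. Choose $T_0$ by Theorem 3.1. ∎

**Corollary 4.3** *Let $L\ge1$, $N\ge1$ and $\operatorname{diam}C\le D$. For $L$-Lipschitz pseudo-contractive self-mappings of $C$, a deterministic method using $N$ evaluations and projections onto $C$ achieves the residual $O(D\varphi(N,L))$. For $C=U$, no method can guarantee a residual below $\varphi(N,L)/500$.*

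**Proof.** For the lower bound, apply Theorem 3.1 with $k=(L-1)/(L+1)$, and use Lemma 2.1 and (3).

For the upper bound, (3) and the trivial bound $D$ allow us to spend $O(N)$ evaluations. Put $B=I-T$ and $\rho=L/\sqrt N$. We first find $u\in C$ and $\gamma\le N/L$ such that the solution of $z+\gamma Bz=u$ satisfies
$$\|Bz\|=O\big(D\ln(1+\rho)/\sqrt N\big).$$
If $\rho\le1$, take any $u$ and $\gamma=N/L$. If $\rho>1$, carry out Step 2 of Theorem 3.2 with $L$ in place of $\Lambda$. The case $N<2J$ is trivial as before. In the other case, (13) shows that $u=u_{J+1}$ and $\gamma=\gamma_{J+1}$ will do.

We continue to restart and to halve $\gamma$, now using extragradient steps [14]. The mapping $Ax=x-u+\gamma Bx$ is $1$-strongly monotone and $\ell$-Lipschitz, where $\ell=1+2\gamma L$, and $Az=0$. Let $\lambda=1/(2\ell)$, $y=P_C(x-\lambda Ax)$ and $x^+=P_C(x-\lambda Ay)$. The standard extragradient estimate gives
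$$\|x^+-z\|^2\le\|x-z\|^2-(1-\lambda^2\ell^2)\|x-y\|^2-2\lambda\langle Ay,y-z\rangle\le\Big(1-\frac1{4\ell}\Big)\|x-z\|^2.$$

In the $a$-th of these stages, take $\lceil4a\ell\rceil$ steps from $u$. The error is then at most $e^{-a/2}\gamma\|Bz\|$. By Lemma 2.5, the next restart multiplies $\|Bz\|^2$ by at most $1+4e^{-a}$, and the product of these factors is bounded.

Stop after the first stage with $\gamma L\le1$. Its output has residual at most $(1+2\gamma L)\|Bz\|\le3\|Bz\|$. In stage $a$ we have $\gamma L\le2^{1-a}N$, and there are at most $2+\log_2N$ stages. Their total cost is therefore $O(N)$. ∎

Finally we consider noisy evaluations. Here each call at a point $x$ returns $\widehat B(x,\omega')$, with a fresh independent seed $\omega'$, where
$$\mathbb E\,\widehat B(x,\omega')=Bx,\qquad\mathbb E\|\widehat B(x,\omega')-Bx\|^2\le\sigma^2. \tag{14}$$

**Proposition 4.1** *There is an absolute constant $c_0$ such that the following holds whenever $LR/\varepsilon\ge c_0$. Consider $\frac1L$-inverse-strongly monotone mappings $B:H\to H$ with a zero of norm at most $R$. The least number of calls that guarantees $\mathbb E\|Bx\|\le\varepsilon$, for all such $B$ and all oracles (14), is*
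$$\Theta\Big(\frac{LR}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\ln^2\frac{LR}\varepsilon\Big).$$

**Proof.** After rescaling, $R=1$. Put $K=L/\varepsilon$.

*Lower bound.* For $T$ as in Theorem 3.1 and $\tau=L(1-k)/2$, the mapping $B=\tau(I-T)$ is admissible. Take $k=0$ and exact evaluations. Since $\varphi(N,1)\ge(\ln2)/N$, at least a constant multiple of $K$ calls is needed.

For the second term, choose $k$ so that $\tau=1000\varepsilon$, that is, $\Lambda=K/2000$. Let $N_0=\lfloor\frac14\ln^2\Lambda\rfloor$, which is of order $\ln^2K$ when $c_0$ is large. Since $\sqrt{N_0}\le\frac12\ln\Lambda\le\sqrt\Lambda$, we have $\varphi(N_0,\Lambda)=1$.

Following the random erasure device of [2], use the oracle
$$\widehat B(x,\chi)=\tau\Big(x-Px+\frac\chi q(Px-Tx)\Big),\qquad\chi\sim\mathrm{Bernoulli}(q),\quad q=\frac{\tau^2}{\tau^2+\sigma^2}.$$
It satisfies (14), because $\|Px-Tx\|\le\frac12$.

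Suppose a method makes at most $N_0/(2q)$ calls. Simulate it by a randomized method which draws the $\chi$'s itself and evaluates $T$ only when $\chi=1$. The simulation gives up and returns $0$ if more than $N_0$ evaluations are needed. By Markov's inequality, this happens with probability at most $1/2$. Theorem 3.1 then supplies a $T$ for which the original method has $\|Bx\|\ge\tau/250=4\varepsilon$ with probability at least $2/5$. So $\mathbb E\|Bx\|>\varepsilon$. Hence more than $N_0/(2q)\ge N_0\sigma^2/(2\tau^2)$ calls are necessary.

*Upper bound.* Put
$$u_1=0,\quad J=1+\lceil\log_2K\rceil,\quad\gamma_j=2^{1-j}/\varepsilon,\quad n_j=\lceil2^{-j/2}K+J\sigma^2/\varepsilon^2\rceil.$$
In stage $j=1,\dots,J$, start from $y_0=u_j$, compute
$$y_i=y_{i-1}-\frac{y_{i-1}-u_j+\gamma_j\widehat By_{i-1}}{i+\gamma_jL}\qquad(1\le i\le n_j),$$
and set $u_{j+1}=y_{n_j}$. Let $z_j$ solve $z_j+\gamma_jBz_j=u_j$, and put $b_j=\mathbb E\|Bz_j\|^2$. Monotonicity between $z_1=-\gamma_1Bz_1$ and the given zero yields $b_1\le\varepsilon^2$. We have
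$$(i+\gamma_jL)(y_i-z_j)=(i-1+\gamma_jL)(y_{i-1}-z_j)-\gamma_j(\widehat By_{i-1}-Bz_j).$$
Take mean squares. By inverse-strong monotonicity, the cross term absorbs $\gamma_j^2\|By_{i-1}-Bz_j\|^2$, and the noise adds at most $\gamma_j^2\sigma^2$. Sum over $i$ and use $\|y_0-z_j\|=\gamma_j\|Bz_j\|$ to get
$$\gamma_j^{-2}\,\mathbb E\|u_{j+1}-z_j\|^2\le\frac{\gamma_j^2L^2}{n_j^2}\,b_j+\frac{\sigma^2}{n_j}\le2^{2-j}b_j+\frac{\varepsilon^2}J.$$

Lemma 2.5 gives $b_{j+1}\le(1+2^{4-j})b_j+4\varepsilon^2/J$, so $b_J=O(\varepsilon^2)$. Since $\gamma_JL\le1$,
$$\mathbb E\|Bu_{J+1}\|\le\mathbb E\|Bz_J\|+\gamma_J^{-1}\mathbb E\|u_{J+1}-z_J\|=O(\varepsilon).$$
The number of calls is $\sum_jn_j=O(K+J^2\sigma^2/\varepsilon^2)$. Replacing $\varepsilon$ by a constant multiple finishes the proof. ∎

**Remark 1** *The lower bound of Proposition 4.1 also holds for the larger class of monotone $L$-Lipschitz mappings. We claim no lower bound for the subclass of gradients of convex functions, or for oracles whose seed can be reused at several points.*
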